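\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{mathpazo,microtype}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,enumitem}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\POVM}{\mathcal{H}_{\mathrm{POVM}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Nop}{\mathsf{N}}
\newcommand{\Mh}{\widehat{M}}
\newcommand{\esam}{\varepsilon_{\mathrm{sam}}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}\ }

\title{Training and Certifying Quantum Classifiers on One Measurement Budget:
Same-Shot Generalization Bounds and Minimax Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
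Consider $n$ labeled quantum states of dimension $d$, each available in $S$
copies, for a measurement budget $B=nS$. Catak's finite-shot generalization
bound applies to a measurement operator $M$ chosen independently of these $B$
shots, so the cost of finding $M$ lies outside the budget. We bring training
inside the budget. For every bounded Lipschitz loss we construct a collective
measurement that selects $M$ and disturbs the copies so little that the same
copies then supply the shots. With high probability the generalization bound
survives, and the selected operator competes with the best candidate. Selecting
among $m$ candidates adds a term of order $\sqrt{(\log m)/B}$. One candidate is
the original setting, where a debiased estimator lowers the shot term from
$\sqrt{(\log n)/S}$ to the optimal $1/S+1/\sqrt{S\log n}$. For the class of all
binary measurements we prove that the minimax excess risk is
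$\sqrt{d/n}+d/\sqrt{nS}+1/S+1/\sqrt{S\log n}$, capped at one, up to a factor
$O(\sqrt{\log d})$. This factor is a constant for $n\ge d^3$, and also for
$n\le d^2$ if the score may be rescaled by a fixed gain. The best equal-shot
allocation has rate $(d/(B\log B))^{1/4}$ for $B\ge d^4$. Unequal shot counts
reach the optimal rate $d/\sqrt B$ up to a logarithmic factor. The results
concern the number of copies; we do not claim an efficient circuit.
\end{abstract}

% ============================================================
\section{Introduction}
\label{sec:intro}
% ============================================================

Every copy of a quantum state that a learning experiment uses must be prepared,
whether it serves to train the classifier or to evaluate it. A binary classifier
is an operator in $\POVM=\{M:0\le M\le I\}$, and its score on a state $\rho$ is
\[
  p_M(\rho)=\Tr(M\rho).
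\]
One shot consumes one copy of $\rho$ and returns a bit with this mean. With $n$
training states and $S$ copies of each, the budget is $B=nS$.

Catak~\cite{catak} proved that, for an $L$-Lipschitz loss with values in $[0,1]$
and with probability $1-\delta$, the population risk $R_\ell$ and the
shot-estimated empirical risk $\hat R_{n,S,\ell}$ satisfy
\begin{equation}
  R_\ell(M)\le\hat R_{n,S,\ell}(M)+2L\sqrt{\frac dn}
  +L\sqrt{\frac{\log(4n/\delta)}{2S}}+\sqrt{\frac{\log(2/\delta)}{2n}}.
  \label{eq:old}
\end{equation}
Balancing the terms gives the rate $(d\log B/B)^{1/4}$. The theorem needs $M$ to
be chosen independently of the shots, for instance from exact expectation values
or from a second budget of unspecified size. Its extension to shot-noisy
training is posed there as an open problem. We ask what can be learned and
certified when the $B$ copies are all there is.

The obstacle is that different candidates $M$ are incompatible measurements.
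Their empirical risks cannot all be read from the same copies. Two ways around
this are available from known results.

\medskip\noindent\textbf{Reconstruct every state.}
Tomography~\cite{ow,haah} makes the data classical. For excess risk
$\varepsilon$ this takes $n\approx d/\varepsilon^2$ and
$S\approx d^2/\varepsilon^2$, so $B\approx d^3/\varepsilon^4$.

\medskip\noindent\textbf{Treat the $S$ copies of a state as one sample.}
Threshold search~\cite{bo,copw} can then be run over a net of $\POVM$. Up to
logarithms this takes $n\approx d^2/\varepsilon^2$ and
$S\approx1/\varepsilon^2$, so $B\approx d^2/\varepsilon^4$. Extra shots do not
help the search, and the sample term $\sqrt{d/n}$ is lost.

\medskip
We show that $n\approx d/\varepsilon^2$ and $S\approx d+1/\varepsilon^2$
suffice. Our learner draws an operator $\Mh$ from a noncommutative Gibbs
distribution and then measures $\Mh$ on the same copies. For $m\ge2$ candidates
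and fixed confidence, Theorem~\ref{thm:main} gives
\begin{equation}
  R_\ell(\Mh)\le
  \underbrace{\hat R_{n,S,\ell}(\Mh)}_{\text{same copies}}
  +\underbrace{L\sqrt{\frac dn}}_{\text{sample term}}
  +\underbrace{\frac{L}{2\sqrt S}}_{\text{shot bias}}
  +\underbrace{O\Bigl(L\sqrt{\frac{\log m}{nS}}\Bigr)}_{\text{selection term}}
  +\underbrace{O\Bigl(\frac1{\sqrt n}\Bigr)}_{\text{confidence term}},
  \label{eq:intro}
\end{equation}
and $R_\ell(\Mh)$ exceeds the risk of the best candidate by an error of the same
order. The selection term is divided by the whole budget $nS$, although the loss
is nonlinear and the training states differ from one another.

The paper makes four contributions.
\begin{enumerate}[label=\textbf{C\arabic*.},leftmargin=*]
\item \textbf{Same-shot generalization bound.}
Theorem~\ref{thm:main} gives a two-sided risk certificate and an oracle
inequality for an operator selected on the evaluation copies. The experiment
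behind~\eqref{eq:old} is the case of one candidate.
\item \textbf{Gentle selection for nonlinear statistics.}
Proposition~\ref{prop:select} approximately minimizes a smooth statistic of an
arbitrary product state over incompatible measurements. Its constants do not
depend on the dimension.
\item \textbf{Minimax rate in $n$, $S$ and $d$.}
Theorem~\ref{thm:minimax} shows that the sample term, the selection term and the
debiased shot term are each necessary, for every learner.
\item \textbf{Allocation with training included.}
Theorem~\ref{thm:alloc} gives a closed-form split of the budget, with lower
bounds for equal and for unequal shot counts.
\end{enumerate}

Section~\ref{sec:related} covers earlier work, and Section~\ref{sec:system}
states the model and the results. Section~\ref{sec:checks} examines special
cases. Sections~\ref{sec:discussion} and~\ref{sec:conclusion} discuss the
results and conclude. The appendices contain the proofs.

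% ============================================================
\section{Related Work}
\label{sec:related}
% ============================================================

Table~\ref{tab:related} sorts the closest results by three questions.
(Q1)~Are nonlinear Lipschitz losses of the score treated? (Q2)~Are the copies
used to find $M$ counted? (Q3)~Are states and copies per state separate
resources?

\begin{table}[h]
\centering
\caption{Scope of the closest results; $\sim$ means in part.}
\label{tab:related}
\begin{tabular}{@{}llccc@{}}
\toprule
\textbf{Work}&\textbf{Method}&\textbf{Q1}&\textbf{Q2}&\textbf{Q3}\\
\midrule
Catak~\cite{catak}&Rademacher complexity&\checkmark&$\times$&\checkmark\\
Vinayak et al.~\cite{vinayak}&Mixtures of coins&\checkmark&$\times$&\checkmark\\
Fanizza et al.~\cite{fanizza}&Search on product states&$\times$&\checkmark&$\sim$\\
Chen et al.~\cite{copw}&Excitation counting&$\times$&\checkmark&$\times$\\
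Das and Magner~\cite{das}&Tomography&$\times$&\checkmark&$\times$\\
\textbf{This work}&Gibbs measurement&\checkmark&\checkmark&\checkmark\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Finite-shot generalization~\cite{catak,laif}.}
The December 2026 revision of~\cite{catak} replaces the shot term
of~\eqref{eq:old} by $L/(2\sqrt S)$ plus a fluctuation of order $1/\sqrt B$,
with a smaller bias for weakly convex losses. An entry in~\cite{laif} also
reports the removal of the logarithm, and the rate $B^{-1/2}$ for polynomial
losses. These results concern the evaluation of an operator that has already
been chosen. The sample term $\sqrt{d/n}$ goes back to Cheng, Hsieh and
Yeh~\cite{cheng}.

\paragraph{Populations of coins~\cite{tian,vinayak}.}
Once $M$ is fixed, each training state is a coin tossed $S$ times. Tian et al.\
and Vinayak et al.\ found the rates $1/S$ and $1/\sqrt{S\log n}$ for learning
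the law of the biases in Wasserstein distance, in suitable ranges of $S$. The
form of our debiased shot term is theirs. We need an estimator whose mixed
derivatives are also small, and construct one. Our unequal allocation uses the
telescoping idea of multilevel Monte Carlo~\cite{giles}; see~\cite{nguyen} for
recent sharp results on classical nested expectations.

\paragraph{Threshold search and shadow tomography~\cite{bo,fanizza,copw,jhl}.}
B\u{a}descu and O'Donnell search among $m$ observables with a number of copies
quadratic in $\log m$. Fanizza, Quek and Rosati extend this to non-identical
product states and to risk minimization. Chen, O'Donnell, Pelecanos and Wright
reach the dependence $\log m$ for identical copies. They measure disturbance by
the number of excitations, following Pickl~\cite{pickl}, and we take this tool
from them. They control its mean under tests of linear observables. We control
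all its moments under one measurement built from nonlinear statistics. For
estimating all $m$ values, the dimension-free bound of Jeronimo, Huang and Liu
is quadratic in $\log m$, which for $\POVM$ is of order at least $d^4$.

\paragraph{Stability and gentleness~\cite{mt,bassily,ar}.}
Our measurement is a quantum form of the exponential mechanism of McSherry and
Talwar. Bassily et al.\ show that stable selection generalizes for
low-sensitivity statistics, and Aaronson and Rothblum relate privacy to gentle
measurement. The resolvent normalization that we use is that of the decoder of
Beigi and Tomamichel~\cite{bt}. An equivalent normalization appears
in~\cite{jhl}.

\paragraph{Copy complexity of classification~\cite{banchi,das}.}
Banchi et al.\ study the number of copies as a resource for training and
testing. Das and Magner learn Helstrom measurements from $O(d^2/\varepsilon^2)$
copies by tomography, and show that single-copy learners can need polynomially
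more. The Helstrom risk is linear in the state, so average states determine it.
For a nonlinear loss they do not.

\paragraph{Summary.}
To our knowledge, the selection term $\sqrt{(\log m)/(nS)}$ for nonlinear losses
and the resulting minimax rate for $\POVM$ are new. The lower bounds use
standard methods.

% ============================================================
\section{System Model and Main Results}
\label{sec:system}
% ============================================================

\subsection{Quantum Learning Setup}

Throughout, $c$ and $C$ are positive absolute constants that may change from
line to line, and $\log$ is the natural logarithm.

\paragraph{Training examples.}
The pairs $(\rho_i,y_i)$, $1\le i\le n$, are independent draws from an unknown
law $\mathcal P$. Each $\rho_i$ is a density matrix on $\mathbb C^d$, $d\ge2$,
and $y_i\in\{0,1\}$. The learner receives the labels and $B=nS$ registers in the
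state $\bigotimes_i\rho_i^{\otimes S}$.

\paragraph{Loss function.}
The loss $\ell:[0,1]\times\{0,1\}\to[0,1]$ is known and is $L$-Lipschitz in its
first argument, with $L>0$. We assume neither convexity nor smoothness.

\paragraph{Candidates.}
The candidates are described by a probability measure $\mu$ on $\POVM$. Like the
operator $M$ in~\eqref{eq:old}, it may depend on the training sample in any way.
For a fixed number $\Gamma\ge0$, the learner competes with the best
$e^{-\Gamma}$ fraction of $\mu$. A list of $m$ candidates corresponds to the
uniform measure on the list and $\Gamma=\log m$.

\paragraph{Shot statistics.}
A function of $B$ bits extends uniquely to a \emph{multi-affine} polynomial $F$,
one of degree at most one in each variable. For $p\in[0,1]^B$, the value $F(p)$
is its mean over independent bits with means $p_b$. For
$J\subseteq\{1,\dots,B\}$ let $\partial_J=\prod_{b\in J}\partial/\partial x_b$,
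and put
\[
  c_J(F)=\max_{[0,1]^B}|\partial_JF|,\qquad
  \sigma_1(F)^2=\sum_{|J|=1}c_J(F)^2,\qquad
  \sigma(F)^2=\sum_{J\ne\emptyset}c_J(F)^2 .
\]
Both $\sigma_1$ and $\sigma$ are seminorms, and their squares add over
polynomials in disjoint sets of variables.

\subsection{Risk Quantities}

Let $Z_{i,s}$ be the outcome of $\{M,I-M\}$ on copy $s$ of state $i$. As
in~\cite{catak},
\begin{gather*}
  R_\ell(M)=\E_{\mathcal P}\,\ell(p_M(\rho),y),\qquad
  \hat R_{n,\ell}(M)=\frac1n\sum_i\ell(p_M(\rho_i),y_i),\\
  \hat R_{n,S,\ell}(M)=\frac1n\sum_i\ell\Bigl(\frac1S\sum_sZ_{i,s},\,y_i\Bigr).
\end{gather*}
The benchmarks for learning are
\[
  R^*=\min_{M\in\POVM}R_\ell(M),\qquad
  R_\Gamma=\min\bigl\{r:\mu\{M:R_\ell(M)\le r\}\ge e^{-\Gamma}\bigr\}.
\]
For a list of candidates, $R_\Gamma$ is the smallest risk on the list.

\subsection{Three-Gap Structure and Main Bound}

The error has three sources: the finite sample, the bias of finitely many shots,
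and the selection of $M$. We give one proposition for each. The first is
known~\cite{cheng,catak}.

\begin{proposition}[Sample gap]\label{prop:sample}
With probability at least $1-\delta/2$,
\[
  \sup_{M\in\POVM}|R_\ell(M)-\hat R_{n,\ell}(M)|\le
  \esam:=L\sqrt{\frac dn}+\sqrt{\frac{\log(4/\delta)}{2n}}.
\]
\end{proposition}

\begin{proof}
Let $Y=\frac1n\sum_i\epsilon_i\rho_i$ with independent uniform signs. Then
$\sup_M\Tr(MY)=(\|Y\|_1+\Tr Y)/2$, whose mean is at most
$\frac12\sqrt d\,\E\|Y\|_F\le\frac12\sqrt{d/n}$. By symmetrization and
contraction, each of the two one-sided suprema has mean at most $L\sqrt{d/n}$.
Apply McDiarmid's inequality~\cite{mcd} to each with failure probability
$\delta/4$.
\end{proof}

The second proposition, proved in Appendix~\ref{app:debias}, trades bias for
sensitivity.

\begin{proposition}[Debiased shot statistic]\label{prop:debias}
Let $f:[0,1]\to\mathbb R$ be $L$-Lipschitz and let $1\le\kappa\le S$. There is a
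real multi-affine polynomial $T$ in $S$ variables with
\[
  \max_{p\in[0,1]}|T(p,\dots,p)-f(p)|\le\frac{17L}{\sqrt{\kappa S}},\qquad
  \sigma(T)\le\frac{4Le^\kappa}{\sqrt S}.
\]
\end{proposition}

\paragraph{The Gibbs measurement.}
Let $M^{(b)}$ denote $M$ acting on register $b$. For a fixed $M$ these operators
commute, so a real multi-affine $F$ defines a Hermitian operator
$F_M=F(M^{(1)},\dots,M^{(B)})$. For $\lambda>0$ and $u>0$ put
\begin{equation}
  A=\int e^{-\lambda F_M}\,\mu(dM),\qquad
  K_{M,u}=e^{-\lambda F_M/2}(A+u)^{-1}.
  \label{eq:kraus}
\end{equation}
These are the Kraus operators of a measurement, because $A$ is positive definite
and
\[
  \int_0^\infty\!\!\int K_{M,u}^\dagger K_{M,u}\,\mu(dM)\,du
  =\int_0^\infty A(A+u)^{-2}\,du=I .
\]
The \emph{same-shot protocol} has two steps. It applies~\eqref{eq:kraus} to the
$B$ registers and obtains an outcome $(\Mh,u)$. It then measures
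$\{\Mh,I-\Mh\}$ on each of those registers and obtains $Z\in\{0,1\}^B$.

\begin{proposition}[Gentle selection]\label{prop:select}
Let the registers be in any product state $\bigotimes_b\tau_b$, and write
$p(M)=(\Tr M\tau_b)_{b\le B}$. Let $\sigma\ge\sigma(F)$ be positive, let
$k\ge1$ be an integer, and put $h=k(\Gamma+k)$. Run the same-shot protocol with
$\lambda=\sqrt h/(k\sigma)$.
\begin{enumerate}[label=(\alph*),nosep]
\item For every fixed real multi-affine $G$, with probability at least
$1-8e^{-k}$,
\[ |G(Z)-G(p(\Mh))|\le180\,\sigma_1(G)\sqrt h. \]
\item If $\mu\{M:F(p(M))\le\theta\}\ge e^{-\Gamma}$, then
$F(Z)\le\theta+2\sigma\sqrt h$ with probability at least $1-e^{-k}$.
\end{enumerate}
\end{proposition}

\noindent\textit{Proof sketch.}
The isometry defined by~\eqref{eq:kraus} is holomorphic in $\lambda F$ on a
complex neighborhood whose radius is an absolute constant. Cauchy's estimate
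then bounds the amplitude for disturbing any $k$ given registers. It follows
that, with probability $1-e^{-k}$, only $O(h)$ registers are disturbed. On such
states every low-sensitivity statistic stays concentrated, which gives~(a).
Part~(b) follows from operator convexity of the inverse.
Appendix~\ref{app:select} has the full proof.\hfill$\square$

\medskip
To combine the propositions, fix $\delta\in(0,1)$ and set
\begin{equation}
  k=\lceil\log(34/\delta)\rceil,\qquad h=k(\Gamma+k),\qquad
  \kappa=\max\bigl\{1,\min\{S,\tfrac14\log(n/h)\}\bigr\}.
  \label{eq:params}
\end{equation}
Let $T_y$ be the polynomial of Proposition~\ref{prop:debias} for
$f=\ell(\cdot,y)$. We run the protocol with
\begin{equation}
  F(x)=\frac1n\sum_iT_{y_i}(x_{i,1},\dots,x_{i,S}),\qquad
  \sigma=\frac{4Le^\kappa}{\sqrt B},\qquad \lambda=\frac{\sqrt h}{k\sigma},
  \label{eq:F}
\end{equation}
and call $\widetilde R=F(Z)$ the \emph{debiased empirical risk}. Define the shot
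term
\begin{equation}
  \beta(h)=\sqrt{\frac h{nS}}+\frac1S+\frac1{\sqrt{S\log(e+n/h)}} .
  \label{eq:beta}
\end{equation}
The main theorem is proved in Appendix~\ref{app:main}.

\begin{theorem}[Generalization bound with shared shots]\label{thm:main}
Let $\Mh$ and $Z$ come from the same-shot protocol with the
choices~\eqref{eq:params} and~\eqref{eq:F}. With probability at least $1-\delta$
over the sample and all measurement outcomes, the following hold together:
\begin{align}
  |R_\ell(\Mh)-\hat R_{n,S,\ell}(\Mh)|
    &\le\esam+\frac L{2\sqrt S}+180L\sqrt{\frac h{nS}},\label{eq:plug}\\
  |R_\ell(\Mh)-\widetilde R|&\le\esam+CL\,\beta(h),\label{eq:cert}\\
  R_\ell(\Mh)-R_\Gamma&\le2\esam+CL\,\beta(h).\label{eq:oracle}
\end{align}
\end{theorem}

\paragraph{Scope of the guarantee.}
If $\mu$ does not depend on the states, the $B$ copies are the only access to
them in the whole experiment. Some restriction on the learner is unavoidable in
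a same-shot bound. An unrestricted learner could overwrite each copy with
$|y_i\rangle$ and report zero absolute loss for $M=|1\rangle\langle1|$. Holding
out half of the copies would give a certificate, but it would not say how to
find a good operator from the other half. That is the content
of~\eqref{eq:oracle}, which we derive from the same-shot bound~\eqref{eq:cert}.

\subsection{Minimax Rate for the Full Measurement Class}

We consider two ways of reading the score. With \emph{gain} $a\in\{1,2\}$, the
score is $\frac12+a(p_M(\rho)-\frac12)$ clipped to $[0,1]$, and
$R^{(a)}_\ell(M)$ is the corresponding risk. Gain $1$ is the model
of~\cite{catak}. Gain $2$ uses the same measurements and rescales the score
classically. The benchmark is $R^*$ in both cases.

Let $\calE_a(n,S,d)$ be the infimum of all $\varepsilon$ with the following
property. For every $1$-Lipschitz loss with values in $[0,1]$, some measurement
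on the labels and the $nS$ copies returns $\Mh\in\POVM$ such that, for every
$\mathcal P$,
\[
  \Pr\bigl[R^{(a)}_\ell(\Mh)\le R^*+\varepsilon\bigr]\ge9/10 .
\]

\begin{theorem}[Minimax excess risk]\label{thm:minimax}
For all $n,S\ge1$, $d\ge2$ and $a\in\{1,2\}$,
\begin{equation}
  \calE_a(n,S,d)\ge c\min\Bigl\{1,\ \sqrt{\frac dn}+\frac d{\sqrt{nS}}
  +\frac1S+\frac1{\sqrt{S\log(e+n)}}\Bigr\}.
  \label{eq:lower}
\end{equation}
The same-shot protocol with the uniform measure on $\POVM$ gives
\begin{equation}
  \calE_2\le C\Bigl(\sqrt{\frac dn}+\beta(d^2)\Bigr),\qquad
  \calE_1\le C\Bigl(\sqrt{\frac dn}+\beta\bigl(d^2\log(e+n/d)\bigr)\Bigr).
  \label{eq:upper}
\end{equation}
Hence~\eqref{eq:lower} is sharp up to a constant for both gains when $n\ge d^3$,
and for gain $2$ when $n\le d^2$. In every case it is sharp up to a factor
$C\sqrt{\log d}$.
\end{theorem}

The proof is in Appendix~\ref{app:minimax}.

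\subsection{Budget Allocation}

Let $\calE_a^{\mathrm{free}}(B,d)$ be defined like $\calE_a$, except that the
learner decides how many copies of each example to take. It may do so
adaptively, taking at least one copy of each example it draws and at most $B$ in
total.

\begin{theorem}[Allocation rule with training included]\label{thm:alloc}
Let $B\ge d^2$ and $\Lambda_0=\log(e+B/d^3)$, and put
\[
  S^*=\Bigl\lceil\sqrt{B/(d\Lambda_0)}\Bigr\rceil,\qquad
  n^*=\lfloor B/S^*\rfloor .
\]
\begin{enumerate}[label=(\roman*)]
\item $\displaystyle\calE_2(n^*,S^*,d)\le
C\Bigl(\frac d{\sqrt B}+\Bigl(\frac d{B\Lambda_0}\Bigr)^{1/4}\Bigr)$. For
$B\ge d^4$ the same holds for $\calE_1$.
\item Whenever $nS\le B$, both gains satisfy
$\displaystyle\calE_a(n,S,d)\ge
c\Bigl(\frac d{\sqrt B}+\Bigl(\frac d{B\log B}\Bigr)^{1/4}\Bigr)$.
\item Both gains satisfy $\calE_a^{\mathrm{free}}(B,d)\ge c\,d/\sqrt B$. Shot
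counts fixed in advance give
\[
  \calE_1^{\mathrm{free}}(B,d)\le C\frac d{\sqrt B}\log^{3/2}\frac{2B}{d^2}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:alloc}. Table~\ref{tab:regimes} lists the
ranges in which the equal-shot rate is determined up to a constant.

\begin{table}[h]
\centering
\caption{Optimal equal-shot allocations for gain $2$, up to constants.}
\label{tab:regimes}
\begin{tabular}{@{}llll@{}}
\toprule
\textbf{Regime}&\textbf{Budget}&\textbf{Shots per state}&\textbf{Excess risk}\\
\midrule
Below threshold&$B\le d^2$&any&constant\\
Selection-limited&$d^2\le B\le d^3$&$B/d^2\le S\le d$&$d/\sqrt B$\\
Sample--bias balance&$B\ge d^4$&$\sqrt{B/(d\log B)}$&$(d/(B\log B))^{1/4}$\\
\bottomrule
\end{tabular}
\end{table}

% ============================================================
\section{Analytical Consistency Checks}
\label{sec:checks}
% ============================================================

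We report no simulations. Three special cases connect the results to known
facts.

\paragraph{One candidate.}
Let $\mu$ be a point mass at $M$ and $\Gamma=0$. Every $K_{M,u}$ commutes with
every $M^{(b)}$, so the first step leaves the law of the shots unchanged and can
be omitted. This is the experiment of~\cite{catak}. At fixed confidence,
\eqref{eq:plug} has the order of the revised bound there for general Lipschitz
losses, and~\eqref{eq:cert} has the smaller shot term
$L/S+L/\sqrt{S\log(e+n)}$. By Step~5 of Appendix~\ref{app:minimax}, no estimator
of $R_\ell(M)$ has a smaller worst-case order.

\paragraph{Commuting projectors.}
Suppose the candidates are commuting projectors. One measurement in a common
eigenbasis then gives the shots of all of them. Since
$\int_0^\infty(A+u)^{-2}du=A^{-1}$, the protocol draws $M$ from $\mu$ with
weight $e^{-\lambda F}$, computed from the shots that are later reported. This
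is the classical exponential mechanism, and it shows that $\Mh$ does depend on
those shots.

\paragraph{Absolute loss.}
For $\ell(p,y)=|p-y|$ the risk depends only on the average labeled state, a
density matrix of dimension $2d$. Tomography of that state with $S=1$ has error
$O(d/\sqrt B)$~\cite{ow}. Theorem~\ref{thm:alloc}(iii) says that an arbitrary
$1$-Lipschitz loss costs at most a logarithmic factor more.

% ============================================================
\section{Discussion}
\label{sec:discussion}
% ============================================================

\subsection{Interpretation of the Rates}

The exponent $1/4$ in~\cite{catak} came from an upper bound.
Theorem~\ref{thm:alloc} shows that it is forced when every state receives the
same number of copies, even with adaptive or collective measurements. Without
that constraint the exponent is $1/2$. Counting the training copies also moves
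the budget at which learning begins from order $d$ to order $d^2$. Order $d$
distinct states still suffice.

\subsection{Implications for Resource Planning}

Smaller models have a smaller selection term. Suppose a circuit has $q$ angles
modulo $2\pi$ and satisfies
$\|M(\vartheta)-M(\vartheta')\|\le\|\vartheta-\vartheta'\|_1$. Let $\mu$ be
induced by uniform angles. A cube of half-width $1/(qn)$ around the best angles
has mass $(\pi qn)^{-q}$. So~\eqref{eq:oracle} holds with
$\Gamma=q\log(\pi qn)$, and $R_\Gamma$ is within $L/n$ of the global optimum of
the circuit. At fixed confidence the selection term is of order
$L\sqrt{q\log(\pi qn)/B}$, whatever the shape of the loss landscape.

\subsection{Limitations}

\paragraph{L1. Implementation.}
The Gibbs measurement acts jointly on all $B$ copies, which are assumed
noiseless. We give no efficient circuit for it, and the theorem does not cover
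gradient descent with reused shots.

\paragraph{L2. Constants and confidence.}
The constants are larger than those in~\eqref{eq:old}. The parameter $h$
contains the product $\Gamma\log(1/\delta)$, where a classical union bound has a
sum.

\paragraph{L3. Worst-case loss.}
The loss in the lower bound on the shot bias depends on $n$ and $S$. A given
smooth or polynomial loss can have a faster rate.

\subsection{Open Problems}

\begin{description}[leftmargin=0pt]
\item[OP1.] Close the gap of at most $\sqrt{\log d}$ that
Theorem~\ref{thm:minimax} leaves for gain $1$ when $n<d^3$, and for gain $2$
when $d^2<n<d^3$.
\item[OP2.] Find the exact logarithmic factor in Theorem~\ref{thm:alloc}(iii).
\item[OP3.] Determine the rate when only a limited number of copies can be
measured jointly.
\end{description}

% ============================================================
\section{Conclusion}
\label{sec:conclusion}
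% ============================================================

One set of $nS$ copies can both select a quantum classifier and certify its
risk. For any bounded Lipschitz loss, the price of selection is governed by the
total budget, and the sample term $\sqrt{d/n}$ is unchanged. For the class of
all binary measurements the resulting bound is minimax optimal up to a factor
$O(\sqrt{\log d})$, and up to a constant in the ranges stated in
Theorem~\ref{thm:minimax}.

\begin{thebibliography}{99}\small
\bibitem{catak} F.~O. Catak. Measurement-budget allocation in quantum learning
with finite-shot generalization guarantees. arXiv:2608.24891, August 2026;
revised December 2026.
\bibitem{ow} R. O'Donnell and J. Wright. Efficient quantum tomography.
\emph{STOC}, 2016.
\bibitem{haah} J. Haah, A.~W. Harrow, Z. Ji, X. Wu, and N. Yu. Sample-optimal
tomography of quantum states. \emph{IEEE Trans. Inf. Theory} 63, 2017.
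\bibitem{bo} C. B\u{a}descu and R. O'Donnell. Improved quantum data analysis.
\emph{STOC}, 2021.
\bibitem{copw} S. Chen, R. O'Donnell, A. Pelecanos, and J. Wright. Online shadow
tomography matching the classical bounds. arXiv:2607.29686, 2026.
\bibitem{vinayak} R.~K. Vinayak, W. Kong, G. Valiant, and S. Kakade. Maximum
likelihood estimation for learning populations of parameters. \emph{ICML}, 2019.
\bibitem{fanizza} M. Fanizza, Y. Quek, and M. Rosati. Learning quantum processes
without input control. \emph{PRX Quantum} 5, 2024.
\bibitem{das} A.~P. Das and A. Magner. Advantage of entangled learning rules in
quantum measurement class learning. arXiv:2610.07328, 2026.
\bibitem{laif} S. Senge. LAIF: Autoresearch for the rest of us.
arXiv:2612.01141, 2026, Section 10.30.17.
\bibitem{cheng} H.-C. Cheng, M.-H. Hsieh, and P.-C. Yeh. The learnability of
unknown quantum measurements. \emph{Quantum Inf. Comput.} 16, 2016.
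\bibitem{tian} K. Tian, W. Kong, and G. Valiant. Learning populations of
parameters. \emph{NeurIPS}, 2017.
\bibitem{giles} M.~B. Giles. Multilevel Monte Carlo methods. \emph{Acta
Numerica} 24, 2015.
\bibitem{nguyen} S.~P. Nguyen. Where curvature matters in adaptive estimation of
nested expectations. arXiv:2612.50848.
\bibitem{jhl} F.~G. Jeronimo, Q. Huang, and L. Liu. Dimension-free
polylogarithmic quantum shadow tomography. arXiv:2608.06345, 2026.
\bibitem{pickl} P. Pickl. A simple derivation of mean field limits for quantum
systems. \emph{Lett. Math. Phys.} 97, 2011.
\bibitem{mt} F. McSherry and K. Talwar. Mechanism design via differential
privacy. \emph{FOCS}, 2007.
\bibitem{bassily} R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, and
J. Ullman. Algorithmic stability for adaptive data analysis. \emph{STOC}, 2016.
\bibitem{ar} S. Aaronson and G.~N. Rothblum. Gentle measurement of quantum
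states and differential privacy. \emph{STOC}, 2019.
\bibitem{bt} S. Beigi and M. Tomamichel. Lower bounds on error exponents via a
new quantum decoder. \emph{IEEE Trans. Inf. Theory} 70, 2024.
\bibitem{banchi} L. Banchi, J.~L. Pereira, S.~T. Jose, and O. Simeone.
Statistical complexity of quantum learning. arXiv:2309.11617, 2023.
\bibitem{mcd} C. McDiarmid. On the method of bounded differences. \emph{Surveys
in Combinatorics}, 1989.
\bibitem{boas} R.~P. Boas. \emph{Entire Functions}. Academic Press, 1954,
Chapter 11.
\bibitem{lst} J. Langford and J. Shawe-Taylor. PAC-Bayes and margins.
\emph{NeurIPS}, 2002.
\bibitem{meckes} E.~S. Meckes and M.~W. Meckes. Spectral measures of powers of
random matrices. \emph{Electron. Commun. Probab.} 18, 2013.
\end{thebibliography}

\appendix

% ============================================================
\section{Proof of Proposition~\ref{prop:debias}}
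\label{app:debias}
% ============================================================

Let $\mathcal B_W$ be the space of entire functions of exponential type at most
$W$ that are real and bounded on $\mathbb R$, with the supremum norm on
$\mathbb R$. Bernstein's inequality~\cite{boas} states that $v\in\mathcal B_W$
implies $v'\in\mathcal B_W$ and $\|v'\|\le W\|v\|$. We take
$W=\sqrt{\kappa S}/4$.

\step{Step 1: Smoothing.}
Extend $f_0=f-f(0)$ continuously to $\mathbb R$ by constants, so that
$|f_0|\le L$. The Jackson kernel
$\varphi(t)=\frac3{8\pi}\bigl(\frac{\sin(t/4)}{t/4}\bigr)^4$ is a probability
density with second moment $12$, and its Fourier transform is supported in
$[-1,1]$. Hence $g(p)=\int f_0(p-t/W)\varphi(t)\,dt$ lies in $\mathcal B_W$, and
\[
  \|g-f_0\|\le4L/W,\qquad\|g\|\le L,\qquad\|g^{(j)}\|\le LW^{j-1}\quad(j\ge1).
\]

\step{Step 2: The statistic.}
For $x\in[0,1]$ define the commuting operators $\mathcal D_xv=v+(4x/S)v'$ on
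$\mathcal B_W$. By Taylor's theorem, $\mathcal D_xv(t)$ differs from
$v(t+4x/S)$ by at most $\frac12(4/S)^2\|v''\|$. Since $(4W/S)^2=\kappa/S$,
\begin{equation}
  \|\mathcal D_xv\|\le\Bigl(1+\frac\kappa{2S}\Bigr)\|v\|.
  \label{eq:Dx}
\end{equation}
Let $w_\nu$ be the Poisson probabilities with mean $S/4$, and define
\[
  T(x_1,\dots,x_S)=f(0)+\sum_{\nu=0}^Sw_\nu\,
  (\mathcal D_{x_1}\cdots\mathcal D_{x_\nu}g)(0).
\]
This is a real multi-affine polynomial.

\step{Step 3: Bias.}
We have $\sum_\nu w_\nu\binom\nu j=(S/4)^j/j!$. The following series converge
absolutely, so
\[
  \sum_{\nu=0}^\infty w_\nu(\mathcal D_p^\nu g)(0)
  =\sum_{j=0}^\infty\frac{p^j}{j!}g^{(j)}(0)=g(p).
\]
By~\eqref{eq:Dx} and $\kappa\le S$, the terms with $\nu>S$ contribute at most
\[
  L\sum_{\nu>S}w_\nu(3/2)^\nu\le L\,2^{-S-1}\sum_\nu w_\nu3^\nu
  =\frac L2\Bigl(\frac{\sqrt e}2\Bigr)^S\le\frac LS .
\]
The bias is therefore at most $4L/W+L/S\le17L/\sqrt{\kappa S}$.

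\step{Step 4: Sensitivity.}
Differentiating in $x_s$ replaces $\mathcal D_{x_s}$ by $(4/S)\,d/dt$ and kills
the terms with $\nu<s$. For $|J|=j\ge1$, \eqref{eq:Dx} gives
\[
  c_J(T)\le e^{\kappa/2}(4/S)^jLW^{j-1}=e^{\kappa/2}\frac LW(\kappa/S)^{j/2}.
\]
Summing over $J$ yields
$\sigma(T)^2\le e^\kappa(L/W)^2(1+\kappa/S)^S\le16L^2e^{2\kappa}/S$.\qed

% ============================================================
\section{Proof of Proposition~\ref{prop:select}}
\label{app:select}
% ============================================================

\noindent\textbf{Setup.}
Purify each $\tau_b$ to a unit vector $\psi_b$. Let $\psi=\bigotimes_b\psi_b$,
and call the enlarged space $\mathcal K$. The protocol acts as the identity on
the purifying systems. As in~\cite{pickl,copw}, let $P_b$ project the enlarged
register $b$ onto $\psi_b$, and put
\[
  Q_b=I-P_b,\qquad Q_U=\prod_{b\in U}Q_b,\qquad\Nop=\sum_bQ_b .
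\]
The first step of the protocol produces the unit vector $\phi(M,u)=K_{M,u}\psi$
in $L^2(\mu\times du;\mathcal K)$. The law of $(\Mh,Z)$ is unchanged if the
second step is done as follows. Measure the observable $\Mh$ on each register,
obtaining eigenvalues $X\in[0,1]^B$. Then draw independent bits $Z_b$ with means
$X_b$.

We use McDiarmid's inequality~\cite{mcd} in the following form. If $Y$ has
independent coordinates in $[0,1]$ and $G$ is real and multi-affine, then
\begin{equation}
  \E e^{sG(Y)}\le e^{sG(\E Y)+s^2\sigma_1(G)^2/8}\qquad(s\in\mathbb R).
  \label{eq:mcd}
\end{equation}

\step{Step 1: The measurement is holomorphic in its exponent.}
For a multi-affine $H$ with complex coefficients, let
$\|H\|=\max_{[0,1]^B}|H|$. The operator $H_M=H(M^{(1)},\dots,M^{(B)})$ has norm
at most $\|H\|$. For a fixed $M$, all operators of this form commute. Define
$A(H)=\int e^{H_M}\mu(dM)$ and the map
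$V(H):\mathcal K\to L^2(\mu\times du;\mathcal K)$ by
\[
  (V(H)v)(M,u)=e^{H_M/2}(A(H)+u)^{-1}v .
\]
For real $H$ this is an isometry, and $\phi=V(-\lambda F)\psi$. We claim that
\begin{equation}
  \|V(H+E)\|\le2\qquad\text{for real $H$ and complex $E$ with $\|E\|\le1/3$.}
  \label{eq:hol}
\end{equation}
In this step write $A=A(H)$ and $A'=A(H+E)$. Then
\[
  A'-A=\int e^{H_M/2}(e^{E_M}-I)e^{H_M/2}\,\mu(dM).
\]
Cauchy--Schwarz gives
$|\langle v,(A'-A)w\rangle|\le(e^{1/3}-1)\|A^{1/2}v\|\,\|A^{1/2}w\|$. So
$A'=A+A^{1/2}YA^{1/2}$ with $\|Y\|\le0.4$. In particular $A'+u$ has positive
definite real part and is invertible. The resolvent identity gives
\[
  A^{1/2}(A'+u)^{-1}=\bigl(I+A(A+u)^{-1}Y\bigr)^{-1}A^{1/2}(A+u)^{-1},
\]
and the first factor on the right has norm at most $1/0.6$. Therefore
\begin{align*}
  \|V(H+E)v\|^2&\le e^{1/3}\int_0^\infty\|A^{1/2}(A'+u)^{-1}v\|^2du\\
  &\le\frac{e^{1/3}}{0.36}\int_0^\infty\|A^{1/2}(A+u)^{-1}v\|^2du\le4\|v\|^2,
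\end{align*}
which is~\eqref{eq:hol}. The Neumann series of that first factor converges
uniformly in $u$, so $V(H+E)$ is holomorphic in $E$.

Take nonzero directions $E_1,\dots,E_q$. Apply Cauchy's estimate to
$V(H+\sum_jz_jE_j)$ on the polydisc $|z_j|\le1/(3q\|E_j\|)$. For real $H$ and
$q\ge1$ this bounds the $q$th derivative:
\begin{equation}
  \|\mathrm D^qV(H)[E_1,\dots,E_q]\|\le2(3q)^q\prod_j\|E_j\|
  \le q!\prod_j17\|E_j\|.
  \label{eq:cauchy}
\end{equation}
The last step uses $q^q\le e^qq!$ and $6e<17$.

\step{Step 2: The amplitude for disturbing a set of registers.}
For $t\in[0,1]^B$ let $H_t(x)=-\lambda F(t_1x_1,\dots,t_Bx_B)$ and
$\phi_t=V(H_t)\psi$. If $t_b=0$, then $V(H_t)$ acts as the identity on register
$b$, and so $Q_b\phi_t=0$. Fix a nonempty set $U$ and keep $t_b=1$ for
$b\notin U$. In this step $\partial_J$ differentiates in $t$. The integral of
$\partial_U\phi_t$ over $[0,1]^U$ is the alternating sum of $\phi_t$ over the
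corners. The projector $Q_U$ kills every corner except $t=(1,\dots,1)$. Thus
\[
  Q_U\phi=Q_U\int_{[0,1]^U}\partial_U\phi_t\,dt .
\]
By the chain rule,
\[
  \partial_U\phi_t=\sum_{\{J_1,\dots,J_q\}}
  \mathrm D^qV(H_t)[\partial_{J_1}H_t,\dots,\partial_{J_q}H_t]\,\psi,
\]
where the sum runs over the partitions of $U$ into nonempty blocks. Also
$\|\partial_JH_t\|\le\lambda c_J(F)$. The factor $q!$ in~\eqref{eq:cauchy}
counts the orderings of the blocks, so
\begin{equation}
  \|Q_U\phi\|\le\sum_{(J_1,\dots,J_q)}\ \prod_{j=1}^q17\lambda c_{J_j}(F),
  \label{eq:amp}
\end{equation}
now with a sum over ordered partitions of $U$.

\step{Step 3: Few registers are disturbed.}
Let $|U|=k$. Group the terms of~\eqref{eq:amp} by the sequence of block sizes,
which takes $2^{k-1}$ values. Each group has at most $k!$ terms. By
Cauchy--Schwarz, the square of a group with $q$ blocks, summed over all $U$ of
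size $k$, is at most
\[
  k!\sum_{J_1,\dots,J_q\ne\emptyset}\ \prod_j\bigl(17\lambda c_{J_j}(F)\bigr)^2
  \le k!\,(17\lambda\sigma)^{2q}\le k!\,(17\lambda\sigma)^{2k}.
\]
Here we used that the blocks determine $U$, and that
$\lambda\sigma=\sqrt h/k\ge1$. The triangle inequality in $\ell^2$ over the
groups gives
\[
  \Bigl\langle\phi,\binom{\Nop}{k}\phi\Bigr\rangle
  =\sum_{|U|=k}\|Q_U\phi\|^2\le k!\,(34\lambda\sigma)^{2k}.
\]
Put $r=3200h$, and split $\phi=\phi_{\le}+\phi_>$ according to whether
$\Nop\le r$. For an integer $N>r\ge k$ we have $\binom Nk\ge(r/k)^k$. Hence
\begin{equation}
  \|\phi_>\|^2\le\bigl(34^2k^2\lambda^2\sigma^2/r\bigr)^k
  =(1156/3200)^k\le e^{-k}.
  \label{eq:few}
\end{equation}

\step{Step 4: Concentration survives a few disturbances.}
Fix $M$, and write $p=p(M)$ and $\sigma_1=\sigma_1(G)$. We show that
\begin{equation}
  \bigl\|e^{s(G_M-G(p))}e^{-\Nop}\bigr\|^2\le e^{5s^2\sigma_1^2}
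  \qquad(s\in\mathbb R).
  \label{eq:conc}
\end{equation}
Write $G_M-G(p)=\sum_bD_b$, where
\[
  D_b=G(M^{(1)},\dots,M^{(b)},p_{b+1},\dots,p_B)
     -G(M^{(1)},\dots,M^{(b-1)},p_b,\dots,p_B).
\]
Each $D_b$ is $M^{(b)}-p_b$ times an operator on the earlier registers of norm
at most $c_{\{b\}}(G)$. So $\|D_b\|\le c_{\{b\}}(G)$ and $P_bD_bP_b=0$. The
$D_b$ commute with each other, and $D_b$ commutes with $Q_{b'}$ for $b'>b$.
Therefore
\[
  e^{s(G_M-G(p))}e^{-\Nop}
  =\bigl(e^{sD_B}e^{-Q_B}\bigr)\cdots\bigl(e^{sD_1}e^{-Q_1}\bigr).
\]
It suffices to prove $\|e^{sD_b}e^{-Q_b}\|^2\le e^{5\eta^2}$ with
$\eta=|s|c_{\{b\}}(G)$. For $\eta>1/2$ the trivial bound $e^{2\eta}$ is enough.
For $\eta\le1/2$, let $v$ be a unit vector, $y=\|Q_bv\|$ and $w=e^{-Q_b}v$. Then
$\|w\|^2=1-(1-e^{-2})y^2$. Since $P_bD_bP_b=0$, we also have
$|\langle w,sD_bw\rangle|\le2\eta\|Q_bw\|=2\eta y/e$. Using $e^x\le1+x+x^2$ on
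$[-1,1]$,
\[
  \|e^{sD_b}w\|^2\le1-(1-e^{-2})y^2+\frac{4\eta y}e+4\eta^2
  \le1+\frac{4\eta^2}{e^2-1}+4\eta^2\le e^{5\eta^2}.
\]
This proves~\eqref{eq:conc}.

\step{Step 5: Proof of (a).}
We may assume $\sigma_1>0$. Put $\xi=179\sigma_1\sqrt h$, and let $\Pi_M$ be the
spectral projector for $|G_M-G(p(M))|>\xi$. If $v$ is supported on $\Nop\le r$,
then $\|e^{\Nop}v\|\le e^r\|v\|$. Markov's inequality and~\eqref{eq:conc} with
$s=\pm\xi/(5\sigma_1^2)$ give
\[
  \|\Pi_Mv\|^2\le2e^{2r-\xi^2/(5\sigma_1^2)}\|v\|^2\le2e^{-k}\|v\|^2,
\]
because $179^2/5>6401$ and $h\ge k$. This holds for every $M$. Let $\Pi$ act as
$\Pi_M$ on the fiber over $(M,u)$. Applying the bound fiber by fiber to
$\phi_\le$ and using~\eqref{eq:few},
\[
  \Pr\bigl[|G(X)-G(p(\Mh))|>\xi\bigr]=\|\Pi\phi\|^2
  \le(\|\Pi\phi_\le\|+\|\phi_>\|)^2\le(\sqrt2+1)^2e^{-k}\le6e^{-k}.
\]
Given $(\Mh,X)$, inequality~\eqref{eq:mcd} shows that
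$|G(Z)-G(X)|>\sigma_1\sqrt h$ has probability at most $2e^{-2h}\le2e^{-k}$.
Part~(a) follows.

\step{Step 6: Proof of (b).}
Let $A$ be as in~\eqref{eq:kraus}. Since
$K_{M,u}^\dagger e^{\lambda F_M}K_{M,u}=(A+u)^{-2}$,
\[
  \E e^{\lambda F(X)}=\int_0^\infty\langle\psi,(A+u)^{-2}\psi\rangle\,du
  =\langle\psi,A^{-1}\psi\rangle .
\]
Let $\mu'$ be $\mu$ conditioned on $F(p(M))\le\theta$. Then
$A\ge e^{-\Gamma}\int e^{-\lambda F_M}\mu'(dM)$. The inverse is operator
decreasing and operator convex on positive definite matrices, so
\[
  A^{-1}\le e^\Gamma\int e^{\lambda F_M}\,\mu'(dM).
\]
In the undisturbed state $\psi$, the observables $M^{(b)}$ are independent with
mean vector $p(M)$. By~\eqref{eq:mcd},
$\langle\psi,A^{-1}\psi\rangle\le e^{\Gamma+\lambda\theta+\lambda^2\sigma^2/8}$.
A second use of~\eqref{eq:mcd}, given $X$, yields
$\E e^{\lambda F(Z)}\le e^{\Gamma+\lambda\theta+\lambda^2\sigma^2/4}$. By
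Markov's inequality, with probability at least $1-e^{-k}$,
\[
  F(Z)\le\theta+\frac{\Gamma+k}\lambda+\frac{\lambda\sigma^2}4
  =\theta+\Bigl(1+\frac1{4k}\Bigr)\sigma\sqrt h .
\]
This proves~(b).\qed

% ============================================================
\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}
% ============================================================

Condition on $\mu$ and on a sample for which the event of
Proposition~\ref{prop:sample} holds. The registers are then in a fixed product
state.

\step{Step 1: The two statistics.}
Let $G$ be the multi-affine extension of $\hat R_{n,S,\ell}$ as a function of
the shots. Changing one shot changes it by at most $L/B$, so
$\sigma_1(G)\le L/\sqrt B$. A mean of $S$ independent bits has standard
deviation at most $1/(2\sqrt S)$. Hence
$|G(p(M))-\hat R_{n,\ell}(M)|\le L/(2\sqrt S)$ for every $M$. For $F$
in~\eqref{eq:F}, Proposition~\ref{prop:debias} gives $\sigma(F)\le\sigma$ and
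\[
  |F(p(M))-\hat R_{n,\ell}(M)|\le\zeta:=17L/\sqrt{\kappa S}
  \qquad\text{for every }M.
\]

\step{Step 2: Selection.}
Apply Proposition~\ref{prop:select}(a) to $G$ and to $F$. Apply part~(b) with
$\theta=R_\Gamma+\esam+\zeta$, which is admissible by the definition of
$R_\Gamma$. The total failure probability is at most $17e^{-k}\le\delta/2$.
Outside it we obtain~\eqref{eq:plug} and
\[
  |R_\ell(\Mh)-\widetilde R|\le\esam+\zeta+180\sigma\sqrt h,\qquad
  \widetilde R\le R_\Gamma+\esam+\zeta+2\sigma\sqrt h .
\]

\step{Step 3: The choice of $\kappa$.}
By~\eqref{eq:params}, $\kappa\ge c\min\{S,\log(e+n/h)\}$, so
$\zeta\le CL\beta(h)$. If $\kappa=1$, then $\sigma\sqrt h=4eL\sqrt{h/B}$. If
$\kappa>1$, then $\sqrt{h/n}\le e^{-2\kappa}$, and so
$\sigma\sqrt h\le4Le^{-\kappa}/\sqrt S\le\zeta$. In both cases
$\sigma\sqrt h\le CL\beta(h)$. This gives~\eqref{eq:cert}, and adding the two
inequalities of Step~2 gives~\eqref{eq:oracle}.\qed

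% ============================================================
\section{Proof of Theorem~\ref{thm:minimax}}
\label{app:minimax}
% ============================================================

The set $\POVM$ is the operator-norm ball of radius $1/2$ around $I/2$ in the
$d^2$-dimensional real space of Hermitian matrices. Let $\mu$ be the uniform
measure on it, let $M^*$ attain $R^*$, and take $\delta=1/10$. The function
$\beta$ is increasing, and multiplying its argument by a constant changes it by
at most a constant factor. We also have
\begin{equation}
  \beta\bigl(d^2\log(e+n/d^2)\bigr)\le C\beta(d^2).
  \label{eq:absorb}
\end{equation}
Indeed, with $x=n/d^2$ and $l=\log(e+x)$, one has $l/x\le C(1/x+1/l)$ and
$\log(e+x/l)\ge cl$.

\step{Step 1: Upper bound for gain $1$.}
Let $\gamma=\min\{1,\sqrt{d/n}\}$. The set $(1-\gamma)M^*+\gamma\POVM$ has mass
$\gamma^{d^2}$, and $R_\ell\le R^*+\gamma$ on it. Apply~\eqref{eq:oracle} with
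$\Gamma=d^2\log(1/\gamma)$, for which $h\le Cd^2\log(e+n/d)$.

\step{Step 2: Upper bound for gain $2$.}
As in PAC-Bayesian margin bounds~\cite{lst}, we use a large random perturbation
that barely moves the scores. Let $\gamma=\min\{1,d/\sqrt n\}$ and consider
\[
  M=\tfrac12M^*+\tfrac14I+\gamma Y,\qquad
  Y=Y^\dagger,\quad\|Y\|\le\tfrac14,\quad|\Tr Y|\le\tfrac14\sqrt d .
\]
These operators lie in $\POVM$. Without the trace constraint they have mass
$(\gamma/2)^{d^2}$. On the ball, $\Tr Y$ has an even log-concave density
supported in $[-d/4,d/4]$, so the constraint keeps a fraction at least
$d^{-1/2}$. The uniform law of the admissible $Y$ is invariant under unitary
conjugation. Thus every unit vector $v$ satisfies
\[
  \E\langle v,Yv\rangle^2=\frac{\E[(\Tr Y)^2+\Tr Y^2]}{d(d+1)}\le\frac1{8d}.
\]
By convexity, $\E_Y|\Tr(Y\rho)|\le(8d)^{-1/2}$ for every state $\rho$. By
Markov's inequality, at least half of the admissible $Y$ have
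$\E_{\mathcal P}|\Tr(Y\rho)|\le(2d)^{-1/2}$.

The gain-$2$ score of $M$ is $\Tr(M^*\rho)+2\gamma\Tr(Y\rho)$, clipped. So
$R_\ell^{(2)}\le R^*+\sqrt{2d/n}$ on a set of mass at least
$\frac12d^{-1/2}(\gamma/2)^{d^2}\ge(\gamma/4)^{d^2}$. Now $R_\ell^{(2)}$ is the
ordinary risk of a $2$-Lipschitz loss with values in $[0,1]$.
Apply~\eqref{eq:oracle} to that loss with $\Gamma=d^2\log(4/\gamma)$. Then
$h\le Cd^2\log(e+n/d^2)$, and~\eqref{eq:absorb} completes the proof
of~\eqref{eq:upper}.

\step{Step 3: The sample term is necessary.}
This is Assouad's argument. Use the absolute loss, and let
$\eta=\frac13\min\{1,\sqrt{d/n}\}$. For $v\in\{\pm1\}^d$, draw $j$ uniformly
from $\{1,\dots,d\}$, and set $\rho=|j\rangle\langle j|$ and
$\Pr[y=1\mid j]=(1+\eta v_j)/2$. Scores $s_j\in[0,1]$ have excess risk
\[
  \frac\eta d\sum_j\Bigl|s_j-\frac{1+v_j}2\Bigr|\in[0,\eta].
\]
The copies can be prepared from the classical sample of pairs $(j,y)$. Flipping
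one $v_j$ changes the law of that sample by at most $3n\eta^2/d\le1/3$ in
relative entropy, hence by at most $1/2$ in total variation. For uniform $v$,
each summand therefore has mean at least $1/4$, and the mean excess is at least
$\eta/4$. The excess thus exceeds $\eta/8$ with probability at least $1/7$. This
gives $\calE_a\ge\eta/8$ for any number of copies.

\step{Step 4: The selection term is necessary.}
We use a Holevo argument, as in tomography~\cite{haah}. Let $O_0$ be Hermitian
with $\lfloor d/2\rfloor$ eigenvalues $+1$, as many eigenvalues $-1$, and a zero
eigenvalue if $d$ is odd. Let $O=UO_0U^\dagger$ for a Haar-random unitary $U$.
For $\eta\in(0,1]$, take $y$ uniform,
$\rho=\rho^{(y)}=(I+(2y-1)\eta O)/d$, and the absolute loss. The projector onto
the $+1$ eigenspace of $O$ shows that $R^*\le\frac12-\frac\eta3$. For both
gains,
\[
  R_\ell^{(a)}(M)\ge\frac12-\frac{2\eta}d\max\{0,\Tr(MO)\}.
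\]
An excess of at most $\eta/6$ therefore forces $\Tr(\Mh O)\ge d/12$.

A function of $U$ that is $K$-Lipschitz in Frobenius norm exceeds its mean by
$t$ with probability at most $e^{-cdt^2/K^2}$~\cite{meckes}. For fixed $M$, the
function $\Tr(MO)$ has mean zero and $K\le2\sqrt d$. So
$\Pr[\Tr(MO)\ge d/12]\le e^{-c_0d^2}$ for an absolute constant $c_0>0$.

Any learner that uses $B$ copies, however it allocates them, can be simulated
from $B$ copies each of $\rho^{(0)}$ and $\rho^{(1)}$. Since
$D(\rho^{(y)}\|I/d)\le\log(d\Tr[(\rho^{(y)})^2])\le\eta^2$, Holevo's bound gives
mutual information at most $2B\eta^2$ between $O$ and $\Mh$. By Fano's
inequality,
\[
  \Pr[\Tr(\Mh O)\ge d/12]\le\frac{2B\eta^2+\log2}{c_0d^2}.
\]
Take $\eta=\min\{1,d\sqrt{c_0/(8B)}\}$. The right side is at most $1/2$ once $d$
is at least an absolute constant $d_0$. Hence
$\calE_a\ge c\min\{1,d/\sqrt B\}$. For $d<d_0$ the same bound follows from
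Step~3, because at most $B$ examples are drawn.

\step{Step 5: The shot bias is necessary.}
Let $W$ be the least odd integer that is at least $3$ and exceeds
$\min\{S,2\sqrt{S\log(4n)}\}$. Define a polynomial $f$ on $[0,1]$ by
\[
  f\bigl(\cos^2(\alpha/2)\bigr)=\frac{\sin^2\alpha\,\cos W\alpha}{2W}.
\]
Then $f(1-p)=-f(p)$, $|f|\le1/6$, and
\[
  |f'|=\frac1W|2\cos\alpha\cos W\alpha-W\sin\alpha\sin W\alpha|\le1.
\]
So $\ell(p,y)=\frac12+(2y-1)f(p)$ is an admissible loss. Under
$\mathcal P_\pm$, let $\alpha$ be uniform on $[0,2\pi)$, let $\rho_\alpha$ be
the pure state $\cos(\alpha/2)|0\rangle+\sin(\alpha/2)|1\rangle$, and let
$\Pr[y=1\mid\alpha]=(1\pm\cos W\alpha)/2$.

A score function $s$ has risk
$\frac12\pm\E[\cos(W\alpha)f(s(\rho_\alpha))]$, so its two risks sum to $1$. For
$M=|0\rangle\langle0|$ they are $\frac12\pm\frac1{8W}$, and for
$M=|1\rangle\langle1|$ they are $\frac12\mp\frac1{8W}$. No output has excess
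below $1/(8W)$ under both laws.

One label together with its $S$ copies is a classical-quantum state. The trace
distance between its two versions is
\[
  \bigl\|\E[\cos(W\alpha)\rho_\alpha^{\otimes S}]\bigr\|_1
  \le\bigl\|\E[e^{iW\alpha}\rho_\alpha^{\otimes S}]\bigr\|_1 .
\]
In the basis $(|0\rangle\mp i|1\rangle)/\sqrt2$, one copy has amplitudes
$e^{\pm i\alpha/2}/\sqrt2$. So the $S$ copies are in the state
$\sum_j\sqrt{b_j}\,e^{i\alpha(j-S/2)}e_j$, where the $e_j$ are orthonormal and
$b_j=2^{-S}\binom Sj$. The last norm therefore equals $\sum_j\sqrt{b_jb_{j+W}}$,
which vanishes if $W>S$. In every term, either $j\le(S-W)/2$ or
$j+W\ge(S+W)/2$. Cauchy--Schwarz and Hoeffding's inequality then bound the sum
by $2e^{-W^2/(4S)}$. By the choice of $W$ it is at most $1/(2n)$.

The two $n$-example inputs are thus at trace distance at most $1/2$. Under one
of the laws, the excess is at least $1/(8W)$ with probability at least $1/4$.
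Hence
\[
  \calE_a\ge\frac1{8W}\ge c\Bigl(\frac1S+\frac1{\sqrt{S\log(e+n)}}\Bigr).
\]
The same pair shows that the risk of the fixed operator $|0\rangle\langle0|$
cannot be estimated with error below $1/(8W)$ at confidence $9/10$. Steps 3--5
together give~\eqref{eq:lower}.

\step{Step 6: Comparison.}
Trivially $\calE_a\le1$. If $n\ge d^3$, then $\log(e+n)$, $\log(e+n/d)$ and
$\log(e+n/d^2)$ are comparable, and by~\eqref{eq:absorb} both upper bounds
match~\eqref{eq:lower}. If $n\le d^2$, then $\beta(d^2)\le3d/\sqrt{nS}$, so the
bound for gain $2$ matches. If $n<d^3$, all three logarithms lie between $1$ and
$C\log d$, which gives the last claim.\qed

% ============================================================
\section{Proof of Theorem~\ref{thm:alloc}}
\label{app:alloc}
% ============================================================

\step{Step 1: Equal shots.}
Since $B\ge d^2$, we have $B/(d\Lambda_0)\ge1$. So $S^*$ is of order
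$\sqrt{B/(d\Lambda_0)}$, $n^*$ is of order $\sqrt{dB\Lambda_0}$, and
$\log(e+n^*/d^2)\ge c\Lambda_0$. The terms $\sqrt{d/n^*}$ and
$1/\sqrt{S^*\Lambda_0}$ are both of order $(d/(B\Lambda_0))^{1/4}$. The term
$1/S^*$ is at most of this order, because $\Lambda_0^3\le CB/d$.
Now~\eqref{eq:upper} gives (i) for gain $2$. If $B\ge d^4$, then
$n^*\ge cd^{5/2}$, so $\log(e+n^*/d)\le C\log(e+n^*/d^2)$.
Inequality~\eqref{eq:absorb} then gives (i) for gain $1$.

For $nS\le B$, the product of $\sqrt{d/n}$ and $1/\sqrt{S\log(e+n)}$ is at least
$\sqrt{d/(B\log(e+B))}$. Part~(ii) follows from~\eqref{eq:lower} and the
inequality of arithmetic and geometric means. The lower bound in (iii) is Step~4
of Appendix~\ref{app:minimax}, which allowed any allocation.

\step{Step 2: A multilevel statistic.}
Let $\Lambda=\log_2(2B/d^2)\ge1$. If $B<d^2\Lambda^2$, the upper bound in (iii)
is trivial. Otherwise choose the integer $K\ge0$ with
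$2^K\le B/(d\Lambda)^2<2^{K+1}$, and note that $K+1\le\Lambda$. At level
$j=0,\dots,K$, draw
\[
  n_j=\lfloor B/(\Lambda2^j)\rfloor\ge B/(2\Lambda2^j)
\]
fresh examples and take $2^j$ copies of each. This uses at most $B$ copies.

Let $T_{y,j}$ be the polynomial of Proposition~\ref{prop:debias} for
$\ell(\cdot,y)$, with $2^j$ variables and $\kappa=1$. Put $T_{y,-1}=0$ and
$\Delta_{y,j}=T_{y,j}-T_{y,j-1}$, where the second term reads the first half of
the variables. By that proposition, $\sigma(\Delta_{y,j})$ and
$\max_p|\Delta_{y,j}(p,\dots,p)|$ are both at most $C2^{-j/2}$. Let $F$ be the
sum over levels of the average of $\Delta_{y,j}$ over the examples of level $j$.
Then
\[
  \sigma(F)^2\le C\sum_{j=0}^K\frac{2^{-j}}{n_j}\le\frac{C\Lambda^2}B
  =:\sigma^2 .
\]

\step{Step 3: Selection over a net.}
Fix $M$. As a function of the sample, $F(p(M))$ is a sum of independent terms
whose squared ranges add up to at most $C\Lambda^2/B$. Its mean telescopes to
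$\E_{\mathcal P}\,T_{y,K}(p_M(\rho),\dots,p_M(\rho))$, which is within
$17\cdot2^{-K/2}\le Cd\Lambda/\sqrt B$ of $R_\ell(M)$.

By the volume bound, $\POVM$ has an operator-norm net of radius $d/\sqrt B$ with
at most $(1+\sqrt B/d)^{d^2}\le e^{d^2\Lambda}$ points. By Hoeffding's
inequality and a union bound, with probability at least $0.95$ every point of
the net satisfies
\[
  |F(p(M))-R_\ell(M)|\le Cd\Lambda^{3/2}/\sqrt B .
\]
Condition on such a sample. Apply Proposition~\ref{prop:select} with $\mu$
uniform on the net, $\Gamma=d^2\Lambda$, $k=6$ and $G=F$. With probability at
least $1-9e^{-6}>0.95$, the value $F(p(\Mh))$ exceeds its minimum over the net
by at most $182\sigma\sqrt h\le Cd\Lambda^{3/2}/\sqrt B$. The net contains a
point of risk at most $R^*+d/\sqrt B$. Therefore
$R_\ell(\Mh)\le R^*+Cd\Lambda^{3/2}/\sqrt B$ with probability at least
$9/10$.\qed

\end{document}
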